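# Three-Body Gradient Equivalence by Cancellation

Claude

*Autonomous unpublished manuscript*

## Abstract

Proofs that frozen-target regression follows the gradient of a kernel discrepancy usually differentiate the model–model interaction and merge its two halves by symmetry. We show that, for the energy distance, this term need not be differentiated. It cancels when the distance to the current model is subtracted from the distance to the data. The subtraction leaves the gradient unchanged, because the distance to the current model is at its minimum. This proves the main theorem of Sun et al. (2026), under its stated assumptions, without a first variation, a source Jacobian, or a symmetrization. The only background fact about the energy distance that we use is its nonnegativity, and we include a short proof of that as well.

## 1 Introduction

A one-step generator can be trained by regressing each output onto a displaced, frozen copy of itself (Deng et al., 2026). Sun et al. (2026) build the displacement from one real and one generated sample. Their Theorem 1 states that, at the current parameters, this regression has the same gradient as half the squared energy distance.

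The obstacle is the model–model term. In the objective both of its samples move with the parameters, whereas in the regression one is frozen. The earlier proofs we know differentiate this term in both arguments and then identify the two contributions (Franz et al., 2026; Hu et al., 2026; Sun et al., 2026).

> **Problem 1.** *Can the gradient equivalence be proved without differentiating the model–model term?*

We do so by comparing the moving model with two fixed laws, the data and the current model. Both energy distances contain the same model–model term, so their difference contains only distances from one moving point to fixed sources. The second distance is minimized at the current parameters and contributes no gradient there. Arjovsky & Bottou (2017) use the same kind of subtraction for the Kullback–Leibler divergence. Tab. 1 compares the proofs, and App. A discusses earlier work.

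This note contributes:

(a) **A proof by cancellation.** One subtraction and the first-order condition at a minimum replace the differentiation and symmetrization of the self-interaction. The complete proof is in App. B.1.

(b) **An exact bias formula.** The same subtraction gives the gradient bias when generated sources come from another law, such as an earlier checkpoint.

**Table 1: Steps used in proofs of the gradient equivalence.**

| Argument | Calculus on measures? | Model–model term differentiated? | Key fact |
|---|---|---|---|
| Sun et al. (2026), App. E.1 | Yes | Yes, in both measure arguments | Symmetric variation, then generator pullback |
| Sun et al. (2026), App. D.5 | No | Yes, with two Jacobians | Exchangeability in a four-sample estimator |
| Franz et al. (2026), App. D, for kernel discrepancies | No | Yes, through both samples | The two derivatives have equal means |
| This note | No | No | $D_E^2\ge0$ |

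## 2 Methodology

### 2.1 Objective and Frozen Target

**Population objective.** Fix a condition $c$ and omit it from the notation, so that all laws and expectations are conditional on $c$. Let $Q$ be the data law on $\mathbb R^d$. Write $x_\theta=g_\theta(z)$ for the generator output with noise $z\sim p$, and $P_\theta$ for its law. For laws $P,R$ with finite first moments, set

$$
D_E^2(P,R)=2\,\mathbb E\|x-y\|-m(P)-m(R),\qquad m(P)=\mathbb E\|x-x'\|, \tag{1}
$$

where $x,x'\sim P$ and $y\sim R$ are independent. This quantity vanishes when $P=R$ and is always nonnegative (Székely & Rizzo, 2013; see App. B.2). The objective is

$$
\mathcal F(\theta)=\tfrac12D_E^2(P_\theta,Q).
$$

**Triplet estimator.** Let $\bar\theta$ be the current parameters. Draw $z,z_{\rm s}\sim p$ and a real source $x_{\rm r}\sim Q$ independently. The projectile is $x_{\rm p}=x_{\bar\theta}$, its Jacobian is $J=\partial_\theta x_\theta|_{\bar\theta}$, and the generated source is $x_{\rm s}=g_{\bar\theta}(z_{\rm s})$. With the bearing $\beta(a)=a/\|a\|$ and $\beta(0)=0$, define

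$$
\hat v=\beta(x_{\rm r}-x_{\rm p})-\beta(x_{\rm s}-x_{\rm p}),
\qquad
v(x)=\mathbb E\big[\beta(x_{\rm r}-x)-\beta(x_{\rm s}-x)\big]. \tag{2}
$$

**Frozen target.** The regression loss is

$$
\mathcal L(\theta)=\tfrac12\,\mathbb E\|x_\theta-(x_{\rm p}+\hat v)\|^2, \tag{3}
$$

in which only $x_\theta$ depends on $\theta$.

### 2.2 Cancelling the Self-Interaction

**Two reference laws.** Consider the mean of the single-event energy of Sun et al.,

$$
\mathcal S(\theta)=\mathbb E\big[\|x_\theta-x_{\rm r}\|-\|x_\theta-x_{\rm s}\|\big]. \tag{4}
$$

Apply (1) with $P=P_\theta$, first for $R=Q$ and then for $R=P_{\bar\theta}$, and subtract. The term $m(P_\theta)$ cancels, leaving

$$
\boxed{\;\mathcal F(\theta)-\mathcal S(\theta)=\tfrac12D_E^2(P_\theta,P_{\bar\theta})+C\;} \tag{5}
$$

with the constant $C=\frac12m(P_{\bar\theta})-\frac12m(Q)$.

**Formal scope.** We keep the assumptions of Sun et al. Bearings are exact and first moments are finite. Almost surely, the projectile differs from both sources and $\theta\mapsto x_\theta$ is differentiable at $\bar\theta$. Differentiation under the expectation is valid. We use this last assumption to differentiate (3) and (4), and otherwise only to know that $\nabla\mathcal F(\bar\theta)$ exists.

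> **Theorem 1 (Three-body gradient equivalence; Sun et al., 2026).** *Under these assumptions,*
> $$\mathbb E[\hat v\mid x_{\rm p}]=\mathbb E[\hat v\mid z,J]=v(x_{\rm p})\quad\text{almost surely,}$$
> *and*
> $$\nabla\mathcal L(\bar\theta)=\nabla\mathcal F(\bar\theta).$$

The proof is in App. B.1. The two bounds that accompany the original statement are immediate. Given $x_{\rm p}$, the two bearings are independent and have norm at most one, so $\|\hat v\|\le2$ and $\mathbb E[\|\hat v-v(x_{\rm p})\|^2\mid x_{\rm p}]\le2$.

### 2.3 Stale and Weighted Sources

The cancellation works for any source law. Draw $x_{\rm s}$ independently from a fixed law $R$, and multiply its bearing in (2) by $\lambda\in[0,1]$. Let $\mathcal L_{\lambda,R}$ be the resulting loss (3). The weighted objective of Sun et al. is

$$
\mathcal F_\lambda(\theta)=\mathbb E\|x_\theta-x_{\rm r}\|-\tfrac\lambda2m(P_\theta).
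$$

> **Corollary 1 (Bias from a different source law).** *Under the assumptions of Sec. 2.2 for this source and weight,*
> $$\nabla\mathcal L_{\lambda,R}(\bar\theta)=\nabla\mathcal F_\lambda(\bar\theta)-\tfrac\lambda2\,\nabla_\theta D_E^2(P_\theta,R)\big|_{\bar\theta}.$$
> *The last term vanishes when $R=P_{\bar\theta}$.*

A stale source therefore adds to the descent step an ascent step on the squared energy distance to $R$. App. B.3 gives the proof.

## 3 Discussion

Identity (5) holds away from $\bar\theta$ too. Up to a constant, freezing the generated source lowers the energy by exactly half the squared energy distance between the new and current models. Thus $\mathcal S+C$ lies below $\mathcal F$ and touches it at $\bar\theta$. This also explains why the repulsion has coefficient $1$ in the update but $\frac12$ in the objective: it enters (5) as the cross term of a second energy distance.

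## 4 Limitations

First, the earlier proofs are already short, so the gain is in the steps required more than in length. We trade the differentiation and symmetrization of the model–model term for one classical inequality. Second, symmetrization applies to any sufficiently regular symmetric kernel, whereas our argument uses the sign of the discrepancy. Third, as in the original theorem, the conclusion concerns the gradient at one parameter value and does not imply convergence of training.

## 5 Conclusion

Up to a constant, the mean three-body energy is half the difference of two squared energy distances. One is the distance to the data. The other is minimized at the current parameters, so frozen-target regression follows the gradient of the first.

## A Related Work and Positioning

### A.1 Gradients of Kernel Discrepancies

Bellemare et al. (2017) train generators with a three-sample energy loss and study its unbiased gradients. Bińkowski et al. (2018) give conditions that justify the exchange of derivative and expectation. Deng et al. (2026) relate frozen-target regression to the maximum mean discrepancy (MMD). Franz et al. (2026, App. D) put the MMD gradient in stop-gradient form by differentiating through both generated samples and equating the two means. Hu et al. (2026, Lemmas 1 and 3) treat the Gaussian kernel.

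Sun et al. (2026) derive Theorem 1 from the first variation of the energy and its pullback through the generator. Their App. D.5 contains a more elementary route, which splits the gradient of a four-sample estimator into two exchangeable projectile updates. That calculation and the one of Franz et al. are the simplest earlier arguments we know. Both compute a derivative through the generated source and then eliminate it. Our proof never forms that derivative.

### A.2 Discarding a Term at Its Minimum

The principle behind our proof is classical. Its closest use is in Arjovsky & Bottou (2017, proof of Theorem 2.5), who split off the Kullback–Leibler divergence to the current generator and drop its gradient. A related vanishing term underlies the estimator of Roeder et al. (2017). Identity (5) is also an instance of the supporting-hyperplane property of proper scoring rules (Gneiting & Raftery, 2007). Chu et al. (2019) give a chain rule and an envelope argument for functionals of measures on compact spaces.

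We claim neither the principle nor the algebra in (5) as new. Our contribution is their use to prove the three-body theorem, which we have not seen elsewhere. None of the results in this appendix is used in the proofs below.

## B Derivations and Proofs

### B.1 Frozen-Target Equivalence

*Proof of Theorem 1.* The sources are independent of $z$, so integrating them out gives $\mathbb E[\hat v\mid z]=v(x_{\rm p})$. Both conditional identities follow, since $x_{\rm p}$ and $J$ are functions of $z$ and the right side depends only on $x_{\rm p}$.

In (5), the term $D_E^2(P_\theta,P_{\bar\theta})$ is nonnegative and vanishes at $\bar\theta$. Hence $\mathcal F-\mathcal S$ has a minimum at $\bar\theta$, where its gradient must be zero.

As functions of $x_\theta$, the integrands of (3) and (4) both have gradient $-\hat v$ at $x_{\rm p}$ almost surely, because $\nabla\|a\|=\beta(a)$ for $a\ne0$. Therefore

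$$
\nabla\mathcal F(\bar\theta)=\nabla\mathcal S(\bar\theta)=-\mathbb E[J^\top\hat v]=\nabla\mathcal L(\bar\theta).\qquad\blacksquare
$$

### B.2 Nonnegativity of the Energy Distance

For completeness we recall the standard projection argument (Baringhaus & Franz, 2004). Let $w\sim\mathcal N(0,\frac\pi2I_d)$ and $H=\{x:\langle w,x\rangle\le t\}$. Then

$$
\|x-y\|=\mathbb E_w|\langle w,x-y\rangle|=\mathbb E_w\int_{\mathbb R}\big(\mathbf 1_H(x)-\mathbf 1_H(y)\big)^2\,dt .
$$

Insert this into the three finite expectations in (1) and apply Tonelli's theorem to each. With $a=P(H)$ and $b=R(H)$,

$$
\tfrac12D_E^2(P,R)=\mathbb E_w\!\int\!\big[(a+b-2ab)-a(1-a)-b(1-b)\big]dt=\mathbb E_w\!\int(a-b)^2\,dt\ge0.\qquad\blacksquare
$$

### B.3 Other Source Laws

*Proof of Corollary 1.* Put $\mathcal S_{\lambda,R}(\theta)=\mathbb E[\|x_\theta-x_{\rm r}\|-\lambda\|x_\theta-x_{\rm s}\|]$. By (1),

$$
\mathcal F_\lambda(\theta)-\mathcal S_{\lambda,R}(\theta)=\tfrac\lambda2D_E^2(P_\theta,R)+\tfrac\lambda2m(R).
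$$

The integrands of $\mathcal S_{\lambda,R}$ and $\mathcal L_{\lambda,R}$ both have gradient $-\beta(x_{\rm r}-x_{\rm p})+\lambda\beta(x_{\rm s}-x_{\rm p})$ at $x_{\rm p}$, so $\nabla\mathcal S_{\lambda,R}(\bar\theta)=\nabla\mathcal L_{\lambda,R}(\bar\theta)$. Differentiating the display at $\bar\theta$ gives the formula. When $R=P_{\bar\theta}$, the distance term is at its minimum and its gradient vanishes. $\blacksquare$
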